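\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\obj}{\mathcal{L}}
\newcommand{\gen}{\mathfrak{L}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Large-Time Estimates for the Langevin Dynamics under Polyak--{\L}ojasiewicz Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Fornasier, Sun and Ward on overdamped Langevin dynamics with a possibly non-integrable Gibbs density. The theorem asserts well-posedness of the Fokker--Planck equation under either of two Lyapunov conditions, decay of the relative Dirichlet energy and of its higher order analogues, and exponential concentration under a Polyak--{\L}ojasiewicz (PL) condition. Our main step is to test the equation against the minimum of two approximate supersolutions of the backward equation. One application of the chain rule then gives uniqueness under both Lyapunov conditions and identifies the law of the process with an orbit of a self-adjoint semigroup. No existence, regularity or uniqueness theorem for Fokker--Planck equations is quoted. The estimate of order $k$ improves by the factor $e^{-k}$, and it holds for every $k$ as soon as the gradient of the objective is locally Lipschitz.
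\end{abstract}

\section{Introduction}

For small step sizes, gradient descent on an objective $\obj:\R\to\mathbb R$ with injected Gaussian noise is modeled by the Langevin dynamics
\begin{equation}\label{eq:langevin}
dw_t=-\nabla\obj(w_t)\,dt+\sqrt{2\sigma}\,dB_t,\qquad w_0\sim\rho_0,
\end{equation}
where $\sigma>0$ and $B$ is a Brownian motion independent of $w_0$. The law $\rho_t$ of $w_t$ evolves by the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_t\rho_t=\operatorname{div}(\rho_t\nabla\obj+\sigma\nabla\rho_t).
\end{equation}
We write $\pi=e^{-\obj/\sigma}$ both for the Gibbs density and for the measure $\pi(w)\,dw$. Formally, the ratio $\varphi_t=\rho_t/\pi$ satisfies
\begin{equation}\label{eq:ratio}
\partial_t\varphi_t=\sigma\gen\varphi_t,\qquad
\gen\varphi:=\Delta\varphi-\sigma^{-1}\inner{\nabla\obj}{\nabla\varphi}
=\pi^{-1}\operatorname{div}(\pi\nabla\varphi).
\end{equation}

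If $\pi$ is finite and satisfies a Poincar\'e or log-Sobolev inequality, the law relaxes exponentially fast \cite{BGL}. An overparameterized loss as simple as $\norm{A(w-w^*)}^2$, with $\ker A\neq\{0\}$, lies outside this theory because $\pi$ has infinite mass. Fornasier, Sun and Ward \cite[Theorem~1]{FSW} showed that such dynamics still have two quantifiable phases. Under a PL condition, the expected loss falls exponentially fast to the noise level. With or without that condition, $\int\norm{\nabla\varphi_t}^2d\pi$ is of order $1/(\sigma t)$. An underdamped counterpart of the second phase is studied in \cite{Sun}.

\subsection{The original argument}

The decay estimates are easy to derive formally. The work lies in proving them for the actual law of \eqref{eq:langevin}, and in proving uniqueness for \eqref{eq:FP}. In \cite[Section~4]{FSW}, the objective is truncated and the truncated equations are solved by a theorem from \cite{FS}. Boundary terms are controlled by trace inequalities. The truncation is removed by G{\aa}rding and Schauder estimates and a diagonal extraction, and a second approximation treats general initial data. The limit is then identified with the law by combining a smoothness theorem for densities of diffusions \cite{DM} with two uniqueness theorems from \cite[Chapter~9]{BKRS}, one for each Lyapunov condition.

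\subsection{The semigroup approach}

Part of this can be shortened by known means. For a self-adjoint semigroup, estimates of order $t^{-k}$ are a textbook consequence of the spectral theorem; see \cite[Chapters~4 and~7]{Gri} for smooth weights. The relevant semigroup already appears in \cite[Section~5]{FSW}, where it is used to find the limit of $\varphi_t$. One can connect it with the diffusion through the theory of Dirichlet forms \cite{FOT}. Alternatively, as in Albeverio, Bogachev and R\"ockner \cite{ABR}, one observes that a symmetric sub-Markovian semigroup produces a subprobability solution of \eqref{eq:FP}, and then quotes uniqueness.

This is the shortest route we know in the literature, and it still needs the two uniqueness theorems. Those theorems cover much rougher coefficients than ours, and they rest on the local regularity theory of parabolic equations for measures. For probability solutions, for instance, one first shows that the solutions have positive continuous Sobolev densities and then estimates the ratio of two of them \cite{BRS,MS,BKRS}. For a semigroup approach to integrable solutions, see \cite{QW}.

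\subsection{Our contribution}

We replace this part of the argument by one elementary lemma, Lemma~\ref{lem:min}. The idea is the following. In the duality method one tests a solution against a solution $u$ of the backward equation, multiplied by a cutoff $\chi$. The product creates the term $\inner{\nabla u}{\nabla\chi}$, which has no sign and calls for a gradient estimate. If one localizes by taking a \emph{minimum} instead, the gradient term is a square with the favorable sign and can be dropped. The one-sided bounds in the Lyapunov conditions control what is left. The solution being tested may be a measure, so nothing has to be known in advance about the law of $w_t$.

Throughout, $\obj\in C^{1,1}_{\loc}(\R)$, that is, $\nabla\obj$ is locally Lipschitz. Then \eqref{eq:langevin} has a unique strong solution up to the time $\zeta=\lim_{R\to\infty}\tau_R$, where $\tau_R=\inf\{t\geq0:\norm{w_t}\geq R\}$. We set
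\[
\rho_t(Z):=\mathbb P(w_t\in Z,\ t<\zeta),
\]
which is $\operatorname{Law}(w_t)$ when the solution is global. We write $\mu(f)=\int f\,d\mu$. The two conditions of \cite{FSW} ask for a constant $C>0$ and a positive $V\in C^2(\R)$, with $V(w)\to\infty$ as $\norm w\to\infty$, such that
\begin{align}
&\gen V\leq C(1+V),\tag{A}\label{eq:A}\\
\text{or}\qquad&\gen V\geq-C(1+V)\quad\text{and}\quad\norm{\nabla V}\leq C(1+V).\tag{B}\label{eq:B}
\end{align}
Finally, put $\mathfrak F_{2j}=\gen^j$ and $\mathfrak F_{2j+1}=\nabla\gen^j$.

\begin{theorem}\label{thm:main}
Let $\obj\in C^{1,1}_{\loc}(\R)$ and let $\rho_0$ be a probability measure.
\begin{enumerate}
\item \textbf{Well-posedness.} On every interval $[0,T]$, the family $(\rho_t)$ is a subprobability solution of \eqref{eq:FP} in the sense of Definition~\ref{def:sol}. Under \eqref{eq:A}, it is the only subprobability solution starting from $\rho_0$, and $\zeta=\infty$ almost surely. Under \eqref{eq:B}, it is the only integrable solution starting from $\rho_0$.

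\item \textbf{Regularity and decay.} Assume \eqref{eq:A} or \eqref{eq:B}, and let $\rho_0=\varphi_0\pi$ with $\varphi_0\in L^2(\pi)$. Then $\rho_t=\varphi_t\pi$, where $t\mapsto\varphi_t$ belongs to $C^\infty((0,\infty);C^2(\R))$, and \eqref{eq:FP} and \eqref{eq:ratio} hold pointwise for $t>0$. If $\obj\in C^m$ with $2\leq m\leq\infty$, then $C^2$ may be replaced by $C^m$. For all integers $k\geq1$ and all $t>0$,
\begin{equation}\label{eq:decay}
\int\norm{\mathfrak F_k\varphi_t}^2d\pi\leq\Big(\frac{k}{2e\sigma t}\Big)^k\int\varphi_0^2\,d\pi .
\end{equation}
In particular, $\int\norm{\nabla\varphi_t}^2d\pi\leq(2e\sigma t)^{-1}\int\varphi_0^2\,d\pi$.

\item \textbf{Concentration.} Under Assumption~\ref{ass:PL}, if $a:=\ell_1-\sigma\ell_2>0$, then for all $t\geq0$,
\begin{equation}\label{eq:conc}
\rho_t(\obj-\obj_*)\leq e^{-at}\rho_0(\obj-\obj_*)+\sigma\ell_3\,\frac{1-e^{-at}}{a}.
\end{equation}
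\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{FSW}. There, \eqref{eq:decay} has the constant $(k/(2\sigma t))^k$ and requires $\obj\in C^k$. The uniqueness classes and the hypothesis $\varphi_0\in L^2(\pi)$ are those of \cite[Section~4.2]{FSW}; Remark~\ref{rem:initial} extends the regularity to all initial laws. The word ``smooth'' in the original statement has to be read relative to the smoothness of $\obj$, as in part~2. Indeed, for $d=1$ and $\obj(w)=w^2+(w^+)^2$, the stationary density $\pi/\pi(\mathbb R)$ is not $C^2$.
\end{remark}

Besides basic functional analysis, the proof uses It\^o's formula, the spectral theorem, the Sobolev embeddings, and interior regularity for the ordinary Laplacian. The last of these says that, for $v\in L^1_{\loc}(\R)$, an integer $j\geq0$ and $1<p<\infty$,
\begin{equation}\label{eq:CZ}
\Delta v\in W^{j,p}_{\loc}\quad\Longrightarrow\quad v\in W^{j+2,p}_{\loc}.
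\end{equation}
This is the Calder\'on--Zygmund inequality \cite[Theorem~9.9]{GT} together with Weyl's lemma.

Section~\ref{sec:PL} proves part~3, and Section~\ref{sec:wp} proves parts~1 and~2. Section~\ref{sec:remarks} contains complements that the proof does not use.

\section{Concentration under a global Polyak--{\L}ojasiewicz condition}\label{sec:PL}

\subsection{Assumptions}

\begin{assumption}\label{ass:PL}
The value $\obj_*=\inf\obj$ is finite, and there are $\ell_1>0$ and $\ell_2,\ell_3\geq0$ such that
\[
\ell_1(\obj-\obj_*)\leq\norm{\nabla\obj}^2\ \text{ everywhere},\qquad
\Delta\obj\leq\ell_2(\obj-\obj_*)+\ell_3\ \text{ almost everywhere}.
\]
\end{assumption}

In \cite{FSW} one also assumes a lower bound on $\Delta\obj$, a bound on $\norm{\nabla\obj}$ in terms of $\obj$, and global existence for \eqref{eq:langevin}. Under the last assumption, the left side of \eqref{eq:conc} is $\E[\obj(w_t)-\obj_*]$.

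\subsection{Decay of the expected loss}

We use the standard stopped Lyapunov estimate \cite{Kha}, which also appears in the local analysis of \cite[Section~3]{FSW}. Mollification is needed only because $\obj$ may fail to be $C^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $F=\obj-\obj_*\geq0$. We may assume $\rho_0(F)<\infty$. The mollifications $F_n$ of $F$ satisfy $\Delta F_n\leq\ell_2F_n+\ell_3$ everywhere, so
\[
aF_n+\sigma\gen F_n\leq\sigma\ell_3+\ell_1F_n-\inner{\nabla F}{\nabla F_n}.
\]
The right side converges locally uniformly to $\sigma\ell_3+\ell_1F-\norm{\nabla F}^2\leq\sigma\ell_3$. By It\^o's formula,
\[
\E\big[e^{a(t\wedge\tau_R)}F_n(w_{t\wedge\tau_R})-F_n(w_0)\big]
=\E\int_0^{t\wedge\tau_R}e^{as}(aF_n+\sigma\gen F_n)(w_s)\,ds,
\]
since the stopped stochastic integral has a bounded integrand. Both random variables vanish if $\norm{w_0}\geq R$, and otherwise they involve only points of the closed ball of radius $R$. Letting $n\to\infty$ and using $F\geq0$, we get
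\[
e^{at}\,\E[F(w_t);\,t<\tau_R]\leq\rho_0(F)+\sigma\ell_3\int_0^te^{as}\,ds .
\]
Monotone convergence as $R\to\infty$ gives \eqref{eq:conc}.
\end{proof}

\section{Well-posedness, regularity and decay}\label{sec:wp}

\subsection{Estimates for the semigroup}

The material of this subsection is classical. We include the proofs because $\pi$ need not be smooth. Since $\pi$ is continuous and positive, $H^1(\pi)=\{v\in W^{1,2}_{\loc}:v,\norm{\nabla v}\in L^2(\pi)\}$ is a Hilbert space, dense in $L^2(\pi)$. Hence there is a self-adjoint operator $\Lambda\geq0$ on $L^2(\pi)$ with
\begin{equation}\label{eq:form}
\int(\Lambda v)\,z\,d\pi=\int\inner{\nabla v}{\nabla z}\,d\pi\qquad\text{for all }z\in H^1(\pi).
\end{equation}
Its domain consists of those $v\in H^1(\pi)$ for which the right side is $L^2(\pi)$-continuous in $z$. Put $P_t=e^{-\sigma t\Lambda}$.

\begin{proposition}\label{prop:semi}
Let $f\in L^2(\pi)$ and $v_t=P_tf$. Let $m=2$, or let $m>2$ be an integer with $\obj\in C^m$.
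\begin{enumerate}
\item[(a)] The map $t\mapsto v_t$ belongs to $C^\infty((0,\infty);C^m(\R))$, and $\partial_tv_t=\sigma\gen v_t$.
\item[(b)] $\int\norm{\mathfrak F_kv_t}^2d\pi\leq(k/(2e\sigma t))^k\int f^2d\pi$ for all $k\geq1$ and $t>0$.
\item[(c)] If $f\leq c$ for a constant $c\geq0$, then $v_t\leq c$. Thus $P_t$ preserves positivity and does not increase the supremum norm.
\item[(d)] If $f\in C_c^\infty$, then $v_t=f+\sigma\int_0^tP_s\gen f\,ds$ at every point, and $v_t\to f$ uniformly as $t\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\mathcal D=\bigcap_jD(\Lambda^j)$, a Fr\'echet space with the seminorms $\norm{\Lambda^jv}_{L^2(\pi)}$, $j\geq0$. By the spectral theorem, $t\mapsto v_t$ is a smooth map from $(0,\infty)$ to $\mathcal D$, and $\partial_tv_t=-\sigma\Lambda v_t$. For $v\in\mathcal D$, taking $z=\psi/\pi$ with $\psi\in C_c^\infty$ in \eqref{eq:form} gives
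\begin{equation}\label{eq:elliptic}
\Delta v=\sigma^{-1}\inner{\nabla\obj}{\nabla v}-\Lambda v
\end{equation}
in distributions. Here $\Lambda v\in\mathcal D$ and $\nabla\obj\in W^{m-1,\infty}_{\loc}$. So \eqref{eq:CZ} shows that
\[
\mathcal D\subset W^{j,p}_{\loc}\quad\Longrightarrow\quad\mathcal D\subset W^{j+1,p}_{\loc}
\qquad(1\leq j\leq m,\ 2\leq p<\infty).
\]
Start from $\mathcal D\subset W^{1,2}_{\loc}$. Alternate the case $j=1$ with the embedding $W^{2,p}_{\loc}\subset W^{1,q}_{\loc}$, valid for finite $q$ with $1/q\geq1/p-1/d$, until $p>d$. Then the cases $j=1,\dots,m$ give $\mathcal D\subset W^{m+1,p}_{\loc}\subset C^m$. By the closed graph theorem this inclusion is continuous, where $C^m$ carries the topology of locally uniform convergence of derivatives. Finally, \eqref{eq:elliptic} says that $\Lambda=-\gen$ on $\mathcal D$.

(b) Use $\Lambda=-\gen$ on $\mathcal D$, together with \eqref{eq:form} when $k$ is odd. This gives
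\[
\int\norm{\mathfrak F_kv_t}^2d\pi=\inner{\Lambda^ke^{-2\sigma t\Lambda}f}{f}_{L^2(\pi)}
\leq\sup_{\lambda\geq0}\big(\lambda^ke^{-2\sigma t\lambda}\big)\int f^2d\pi .
\]
The supremum is attained at $\lambda=k/(2\sigma t)$.

(c) We use Stampacchia's truncation. Since $c\geq0$, we have $z_t=(v_t-c)^+\in H^1(\pi)$ for $t>0$, and $z_t\to0$ in $L^2(\pi)$ as $t\to0$. By \eqref{eq:form}, $\frac{d}{dt}\int z_t^2\,d\pi=-2\sigma\int\norm{\nabla z_t}^2d\pi\leq0$. Hence $z_t=0$.

(d) Integration by parts shows that $f\in D(\Lambda)$ and $\Lambda f=-\gen f\in C_c$. So the identity holds in $L^2(\pi)$. By (c), $|P_s\gen f|\leq\norm{\gen f}_\infty$. Both sides are therefore continuous in $w$, and $|v_t-f|\leq\sigma t\norm{\gen f}_\infty$.
\end{proof}

\subsection{Two solutions of the Fokker--Planck equation}

\begin{definition}\label{def:sol}
An \emph{integrable solution} of \eqref{eq:FP} on $[0,T]$ is a measurable family $(\mu_t)$ of non-negative Borel measures on $\R$ such that $M:=\sup_t\mu_t(\R)<\infty$ and
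\begin{equation}\label{eq:weak}
\mu_t(\psi)=\mu_0(\psi)+\sigma\int_0^t\mu_s(\gen\psi)\,ds
\qquad\text{for all }\psi\in C_c^\infty(\R),\ t\in[0,T].
\end{equation}
It is a \emph{subprobability solution} if $M\leq1$.
\end{definition}

By approximation, \eqref{eq:weak} extends to $\psi\in C_c^2$, and $t\mapsto\mu_t(\psi)$ is continuous for every $\psi\in C_c$.

These classes contain the classes $\mathcal I_{\varphi_0}$ and $\mathcal{SP}_{\varphi_0}$ of \cite{FSW}, which also consist of non-negative solutions. Nothing changes if \eqref{eq:weak} and the mass bound are required only for almost every $t$. In that case, fix a countable uniformly dense set of test functions and discard one null set of times for all of them. The right side of \eqref{eq:weak} is continuous in $t$, so the remaining measures extend to a vaguely continuous curve, which satisfies Definition~\ref{def:sol}.

There are two natural subprobability solutions starting from $\rho_0$.

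\paragraph{The law of the process.} If $\psi\in C_c^\infty$ is supported in $\{\norm w<R\}$, It\^o's formula at time $t\wedge\tau_R$ gives
\[
\E[\psi(w_t);\,t<\tau_R]=\rho_0(\psi)+\sigma\int_0^t\E[\gen\psi(w_s);\,s<\tau_R]\,ds .
\]
Letting $R\to\infty$ shows that $(\rho_t)$ satisfies \eqref{eq:weak}.

\paragraph{The semigroup solution.} By Proposition~\ref{prop:semi}(c) and the Riesz representation theorem,
\begin{equation}\label{eq:bar}
\bar\rho_t(f):=\rho_0(P_tf),\qquad f\in C_c(\R),
\end{equation}
defines non-negative measures of mass at most one. Integrating Proposition~\ref{prop:semi}(d) against $\rho_0$ shows that $(\bar\rho_t)$ satisfies \eqref{eq:weak}.

\subsection{Uniqueness by testing against a minimum}

Write $\mathcal K=\partial_s+\sigma\gen$ for the backward operator, and $g\wedge h=\min\{g,h\}$.

\begin{lemma}\label{lem:min}
Let $(\mu_s)$ be an integrable solution on $[0,t]$ with masses at most $M$, and let $\delta\geq0$. Let $g,h$ be continuous on $[0,t]\times\R$ and of class $C^{1,2}$ on $(0,t)\times\R$. Assume that
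\[
\mathcal Kg\leq\delta,\qquad\mathcal Kh\leq\delta,\qquad\text{and}\qquad h=0\leq g\ \text{ outside }[0,t]\times Z
\]
for some compact $Z\subset\R$. Then
\[
\mu_t(g_t\wedge h_t)\leq\mu_0(g_0\wedge h_0)+\delta Mt .
\]
\end{lemma}

\begin{proof}
Let $\beta\in C^2(\mathbb R)$ be convex, with $\beta=0$ on $(-\infty,0]$ and $0\leq\beta'\leq1$. The function $\psi=h-\beta(h-g)$ vanishes outside $[0,t]\times Z$. With $\beta'$ and $\beta''$ evaluated at $h-g$, the chain rule gives
\[
\mathcal K\psi=(1-\beta')\,\mathcal Kh+\beta'\,\mathcal Kg-\sigma\beta''\,\norm{\nabla(h-g)}^2\leq\delta .
\]
The function $(r,s)\mapsto\mu_r(\psi_s)$ is continuous on $[0,t]^2$. By \eqref{eq:weak}, it has the continuous partial derivatives $\sigma\mu_r(\gen\psi_s)$ and $\mu_r(\partial_s\psi_s)$ on $(0,t)^2$. Hence $\frac{d}{ds}\mu_s(\psi_s)=\mu_s(\mathcal K\psi_s)\leq\delta M$. Integrate over $(0,t)$ and let $\beta(x)\to x^+$ uniformly. Then $\psi\to g\wedge h$ uniformly, and the claim follows.
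\end{proof}

\begin{proposition}\label{prop:unique}
Let $(\mu_t)$ be an integrable solution on $[0,T]$ with $\mu_0=\rho_0$. Assume either that \eqref{eq:A} holds and $(\mu_t)$ is a subprobability solution, or that \eqref{eq:B} holds. Then $\mu_t=\bar\rho_t$ for all $t$. In the first case, moreover, $\mu_t(\R)=1$.
\end{proposition}

\begin{proof}
Fix $t\in(0,T]$ and $f\in C_c^\infty$ with $0\leq f\leq1$, and put $u_s=P_{t-s}f$. By Proposition~\ref{prop:semi}, $u$ has the regularity required in Lemma~\ref{lem:min}, and
\[
0\leq u\leq1,\qquad\mathcal Ku=0,\qquad u_t=f,\qquad u_0=P_tf .
\]
The function $W=\log(1+V)$ is positive, has compact sublevel sets, and satisfies
\[
\gen W=\frac{\gen V}{1+V}-\norm{\nabla W}^2 .
\]

\emph{Condition \eqref{eq:A}.} Here $\gen W\leq C$. For $\eps>0$, apply Lemma~\ref{lem:min} with
\[
g=\eps W-u,\qquad h=0,\qquad\delta=\eps\sigma C .
\]
As $\eps\to0$, we have $g\wedge h\to-u$ pointwise and boundedly. The same argument applies to $1-u$ in place of $u$. We obtain
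\[
\mu_t(f)\geq\rho_0(P_tf),\qquad\mu_t(1-f)\geq\rho_0(1-P_tf).
\]
The left sides add up to $\mu_t(\R)\leq1$, and the right sides add up to $1$. So both are equalities, which gives $\mu_t=\bar\rho_t$ and $\mu_t(\R)=1$.

\emph{Condition \eqref{eq:B}.} Here $\norm{\nabla W}\leq C$ and $\gen W\geq-C-C^2$. Fix a smooth non-increasing function $\theta$ with $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on $[2,\infty)$. For $0<\eps\leq1$, take
\[
g=u,\qquad h=\theta(\eps W).
\]
Since $\theta'\leq0$, there is a constant $C'>0$, independent of $\eps$, such that
\[
\gen h=\eps\,\theta'(\eps W)\,\gen W+\eps^2\theta''(\eps W)\norm{\nabla W}^2\leq C'\eps .
\]
So Lemma~\ref{lem:min} applies with $\delta=\eps\sigma C'$. As $\eps\to0$, we have $g\wedge h\to u$ pointwise and boundedly, and therefore
\begin{equation}\label{eq:upper}
\mu_t(f)\leq\mu_0(P_tf).
\end{equation}
This argument proves \eqref{eq:upper} for every integrable solution, whatever its initial measure. For the given solution, it says that $\nu_t=\bar\rho_t-\mu_t$ is non-negative. Thus $(\nu_t)$ is itself an integrable solution, with $\nu_0=0$. Applying \eqref{eq:upper} to it gives $\nu_t=0$.
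\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
We have seen that $(\rho_t)$ is a subprobability solution. Proposition~\ref{prop:unique} therefore gives part~1, and it shows that $\rho_t=\bar\rho_t$. If $\rho_0=\varphi_0\pi$ with $\varphi_0\in L^2(\pi)$, the symmetry of $P_t$ turns \eqref{eq:bar} into
\begin{equation}\label{eq:rep}
\rho_t=\varphi_t\pi,\qquad\varphi_t=P_t\varphi_0 .
\end{equation}
The regularity, equation \eqref{eq:ratio} and estimate \eqref{eq:decay} are now Proposition~\ref{prop:semi}(a),(b). The flux $\rho_t\nabla\obj+\sigma\nabla\rho_t=\sigma\pi\nabla\varphi_t$ is of class $C^1$, so \eqref{eq:FP} holds pointwise as well.
\end{proof}

\begin{remark}[Origin of the ingredients]
Proving uniqueness through the adjoint problem is Holmgren's method; see \cite{MRS} for its use with Fokker--Planck equations. That a minimum of supersolutions is a supersolution is a basic fact of potential theory, and the convexity computation above is the one behind Kato's inequality \cite{Kato}. The perturbation by $\eps W$ is the usual Phragm\'en--Lindel\"of device, familiar from Khasminskii's non-explosion test \cite{Kha}. Logarithms and cutoffs of a Lyapunov function are used to prove conservation of mass in \cite[Section~2]{MS}. Our contribution is to combine these in Lemma~\ref{lem:min} and Proposition~\ref{prop:unique}, a combination we have not seen elsewhere.
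\end{remark}

\section{Complements and large-time behavior}\label{sec:remarks}

\begin{remark}[Arbitrary initial laws]\label{rem:initial}
Under \eqref{eq:A} or \eqref{eq:B}, the regularity in part~2 holds for every $\rho_0$. Suppose first that $\rho_0$ has compact support, as for a deterministic start. For $s>0$, the map $P_s:L^2(\pi)\to\mathcal D\subset C^2$ is continuous, so $f\mapsto\rho_0(P_sf)$ is bounded on $L^2(\pi)$. Hence $\rho_s=\varphi_s\pi$ with $\varphi_s\in L^2(\pi)$, and part~2 applies from time $s$ on.

A general $\rho_0$ is a countable sum of compactly supported measures. By \eqref{eq:bar}, $\varphi$ is then a sum of non-negative classical solutions of \eqref{eq:ratio}, and the sum converges in $L^1_{\loc}$ because the total mass is at most one. For open sets $Q'\Subset Q\Subset(0,\infty)\times\R$, each summand $v$ obeys the standard interior estimate
\[
\sup_{Q'}\norm{\partial_t^j\nabla^iv}\leq C_{j,Q,Q'}\norm{v}_{L^1(Q)},\qquad 0\leq i\leq m,\ j\geq0,
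\]
with $m$ as in Proposition~\ref{prop:semi} and a constant independent of $v$ \cite[Chapters~IV and~VII]{Lie}. So the sum has the same regularity.
\end{remark}

\begin{remark}[Uniqueness in $L^2(\pi)$]
Uniqueness for \eqref{eq:ratio} in an energy class is also recorded in \cite[Section~4.2]{FSW}. It follows from Gaffney's classical cutoff argument. Let $v$ be a classical solution, bounded in $L^2(\pi)$ on $(0,T]$, with $v_t\to0$ in $L^2(\pi)$ as $t\to0$. For $\chi\in C_c^\infty$, integration by parts gives
\[
\frac{d}{dt}\int\chi^2v_t^2\,d\pi=2\sigma\int\big(v_t^2\norm{\nabla\chi}^2-\norm{\nabla(\chi v_t)}^2\big)\,d\pi
\leq2\sigma\norm{\nabla\chi}_\infty^2\int v_t^2\,d\pi .
\]
Take $\chi=\chi_1(\cdot/R)$ with $\chi_1(0)=1$, integrate in time and let $R\to\infty$. This gives $v=0$.
\end{remark}

\begin{remark}[Sharpness]
No smaller constant in \eqref{eq:decay} is valid in all dimensions. Take $\obj=0$ and $\lambda=k/(2\sigma t)$. Let $\varphi_0$ be the centered Gaussian density for which $|\widehat{\varphi_0}|^2$ is proportional to the density of $\xi\sim\mathcal N(0,\lambda I_d/d)$. By Plancherel's theorem, the quotient of the two integrals in \eqref{eq:decay} is $\E[\norm\xi^{2k}e^{-2\sigma t\norm\xi^2}]$. As $d\to\infty$, we have $\norm\xi^2\to\lambda$ in probability, so this quotient tends to $(k/(2e\sigma t))^k$.
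\end{remark}

\begin{remark}[The limit as $t\to\infty$]
Formula \eqref{eq:rep} is also all that the argument of \cite[Section~5]{FSW} requires. By the spectral theorem, $\varphi_t$ converges in $L^2(\pi)$ to the projection of $\varphi_0$ onto $\ker\Lambda$. By \eqref{eq:form}, this kernel consists of the constants that belong to $L^2(\pi)$. The limit is therefore $1/\pi(\R)$ if $\pi$ is finite, and $0$ otherwise.
\end{remark}

\end{document}
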